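# The Instance-Wise Sample Complexity of Exact Best-$k$ Items Selection from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adaptively chosen noisy comparisons are needed to find the best $k$ of $n$ items. Ren, Liu, and Shroff (2020) answered this up to a $\log n$ factor and iterated logarithms, assuming strong stochastic transitivity (SST) and a stochastic triangle inequality. We give an explicit function $\Phi_\delta$ of the gaps and prove that confidence $1-\delta$ costs $\Omega(\Phi_\delta)$ comparisons on every randomly labeled Thurstone instance with scores in $[0,1]$. We then give one algorithm that, under SST alone and for every $k$, uses $O(\Phi_\delta+g^{-2}\log\log g^{-1})$ comparisons in expectation, where $g$ is the smallest gap. The additive term is unavoidable already for two items. For Gaussian bandits, these results close the doubly logarithmic gap for top-$k$ arm identification and extend the recent gap-entropy theorem from $k=1$ to all $k$.

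## 1 Introduction

### 1.1 Background and Motivation

In active best-$k$ selection, a learner repeatedly chooses two items and receives a noisy report of which is better. It must name the best $k$ items with a prescribed confidence, using few comparisons.

Ren et al. (2020) settled the probably approximately correct (PAC) version of this problem up to a constant factor. For the exact version, their algorithm SEEKS has sample complexity
$$O\Big(\sum_{i}\Delta_i^{-2}\big(\log(n/\delta)+\log\log\Delta_i^{-1}\big)\Big),\tag{1}$$
where $\Delta_i$ is the gap of item $i$. The main term of their lower bound is $\sum_i\Delta_i^{-2}\log\delta^{-1}$, and they conjectured that the truth involves $\log(k/\delta)$.

Even with $k$ in place of $n$, (1) would not be tight. The cost depends on how the gaps are spread over scales, and on how many close competitors each item has across the boundary. We find this dependence up to a constant factor.

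### 1.2 Problem Formulation and Notations

The items are $[n]=\{1,\dots,n\}$, and $1\le k<n$. We make two assumptions.

**A1) Independent comparisons.** Each comparison of $i$ and $j$ is won by $i$ with probability $p_{i,j}=1-p_{j,i}$, independently of the past. We set $p_{i,i}=1/2$. A self-comparison is simulated by a coin and counted as a comparison.

**A2) SST.** There is an unknown order $r_1\succ\dots\succ r_n$ with $p_{i,j}\ge1/2$ for $i\succ j$ and $p_{i,l}\ge p_{i,j}\vee p_{j,l}$ for $i\succ j\succ l$. Moreover, $g:=p_{r_k,r_{k+1}}-1/2>0$.

Here $\vee$ denotes the maximum. We do not assume the stochastic triangle inequality (STI).

**Problem (exact $k$-selection).** Given $\delta\in(0,1/100]$, return $U^*=\{r_1,\dots,r_k\}$ with probability at least $1-\delta$. An algorithm that does so on every instance of a class is *$\delta$-correct* on that class.

Items in $U^*$ are *top* items, and the others are *bottom* items. The gap of a top item is $\Delta_i=p_{i,r_{k+1}}-1/2$, and that of a bottom item is $\Delta_i=p_{r_k,i}-1/2$. By considering the three possible positions of $v$, SST gives
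$$i\succ j\ \Longrightarrow\ p_{i,v}\ge p_{j,v}\quad\text{for every }v.\tag{2}$$
Consequently,
$$p_{a,b}\ge 1/2+(\Delta_a\vee\Delta_b)\quad\text{for top }a\text{ and bottom }b.\tag{3}$$

In a set $R$, the $j$-th worst top item and the $j$-th best bottom item have *depth* $j$. On each side, gaps are nondecreasing in depth. Let $o(i,j)$ be the item of depth $j$ in $[n]$ on the side opposite to $i$, and define
$$H=\sum_i\Delta_i^{-2},\qquad M_i=\max_j\frac{\log(2j)}{(\Delta_i\vee\Delta_{o(i,j)})^2},\qquad M=\sum_iM_i .$$
*Level* $\ell\ge1$ consists of the items with $2^{-\ell-1}<\Delta_i\le2^{-\ell}$. Let $H_\ell$ be its contribution to $H$. The *gap entropy* is $\mathrm{Ent}=\sum_\ell(H_\ell/H)\log(H/H_\ell)$, with empty levels omitted. Our bounds are
$$\Phi_\delta=H\big(\log\delta^{-1}+\mathrm{Ent}\big)+M,\qquad \Psi_\delta=\Phi_\delta+g^{-2}\log\log(e^e/g).$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

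### 1.3 Main Contributions

We first prove an $\Omega(\Phi_\delta)$ lower bound on each Thurstone instance with scores in $[0,1]$ (Theorem 1). Our main result is a $\delta$-correct algorithm that uses $O(\Psi_\delta)$ comparisons in expectation on every SST instance, without knowing the gaps (Theorem 6).

Compared with (1), this removes STI and all multiplicative logarithmic slack. The expectation is also unconditional, whereas (1) holds on an event of probability $1-\delta$. Corollary 7 derives the conjectured $\log(k/\delta)$ upper bound and the instance-wise complexity of top-$k$ identification for Gaussian bandits.

## 2 Related Works

Feige et al. (1994) treated selection when a lower bound on all pairwise gaps is known. Falahatgar et al. (2017) found a PAC best item under SST alone. For exact selection with unknown gaps under SST and STI, (1) is the best bound we know for general $k$, and its $\log n$ gap is still quoted by Goldberger and Rudi (2026). Saad et al. (2026) study the identification of a single Condorcet winner.

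Sharper results are known for multi-armed bandits. Bandit samples can simulate comparisons, so bandit lower bounds transfer to our problem, but bandit algorithms do not. Chen, Gupta, and Li (2016) obtained the bandit analogue of (1) with $k$ in place of $n$. Chen, Li, and Qiao (2017a) proved a lower bound equivalent to $\Omega(H\log\delta^{-1}+M)$; see also Simchowitz et al. (2017). Their upper bound, the best we know for general $k$, adds $\sum_i\Delta_i^{-2}\log\log\Delta_i^{-1}$ and loses up to a $\log\log n$ factor on $M$. Thus the term $M$ is theirs, and we show that it can be attained without loss.

For $k=1$, Chen and Li (2016) introduced the gap entropy and conjectured that it governs best-arm identification. After progress by Chen, Li, and Qiao (2017b), the conjecture was proved by Aronow, Kallus, and Lopatto (2026) and by Yao, Zhao, and Zhou (2026). At $k=1$, our bounds have the same order as theirs. Their analyses use the fact that a premature answer requires errors on almost all of the hard arms. This fails for $k>1$: if the best $k+1$ items are nearly tied, discarding just one of them leaves an easy problem. Section 3.2.2 gives a different mechanism.

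We borrow several techniques:

- halving with growing sample sizes (Even-Dar et al., 2006);
- error allowances proportional to cost (Chen, Li, and Qiao, 2017b);
- deriving entropy from disjoint windows of sample counts (the same paper and both 2026 proofs);
- swapping two arms up to a truncation time (Simchowitz et al., 2017);
- interleaving runs to control an expectation (Chen and Li, 2015).

## 3 Exact $k$-Selection

All proofs are in the supplementary material.

### 3.1 Lower Bound

In Thurstone's model, item $i$ has a real score $\theta_i$, and $p_{i,j}=\mathbb P\{\theta_i+\xi>\theta_j+\xi'\}$ for independent standard Gaussians $\xi,\xi'$. These instances satisfy both SST and STI.

**Theorem 1 (Lower bound).** *Let an algorithm be $\delta$-correct on all Thurstone instances with $g>0$. Take any such instance with scores in $[0,1]$ and label its items uniformly at random. The algorithm then makes $\Omega(\Phi_\delta)$ comparisons in expectation. The same bound holds for the number of samples if the algorithm may sample $\mathcal N(\theta_i,1)$ directly.*

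The gaps of any SST instance with $\max_i\Delta_i\le1/10$ are also the gaps of such a Thurstone instance. In this range, no bound that depends only on the gaps can therefore be smaller than $\Phi_\delta$ in order.

### 3.2 Upper Bound and the Algorithm

The construction has three steps. Step one solves the problem when a sufficient budget is supplied. Step two removes the need for a budget, at constant confidence. Step three combines the two to reach confidence $1-\delta$.

A *pool* is a pair $(R,q)$ with $R\subseteq[n]$ and $0<q<|R|$. It is *faithful* if $R$ contains exactly $q$ top items. To *accept* an item is to put it in the answer, remove it from $R$, and decrease $q$ by one. To *reject* an item is to remove it from $R$.

Given a pivot $v$, write $\mu_i=p_{i,v}-1/2$. An *estimate* of $\mu_i$ is the winning frequency of $i$ in fresh comparisons with $v$, minus $1/2$.

#### 3.2.1 Step One: Budgeted-Elimination

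The subroutine Trial tries to remove a twelfth of the pool from its larger side. Given an integer $T$ and $\eta\le1/100$, put
$$\gamma_j=\sqrt{\log(2j/\eta)/T}.$$
For $q\le|R|/2$, the trial is *rejecting* and runs as below. For $q>|R|/2$, it is *accepting*: we reverse all comparison outcomes, exchange top and bottom, and replace $q$ by $|R|-q$. Every statement about rejecting trials has this mirror image, and $\mu_i$ always refers to the orientation of the trial in question.

> **Subroutine 1: Trial$(R,q,T,\eta)$**, with $N=|R|$
>
> 1. Draw a pivot $v$ uniformly from $R$. Set $V=R$ and $f=q$.
> 2. For $h=0,1,\dots$, while $f>0$: put $\beta_h=2^{-h/8}/40$ and estimate each item of $V$ from $\lceil(h+1)T/\beta_h^2\rceil$ comparisons.
>    - If $|V|\ge4f$, keep in $V$ only the $\lfloor|V|/2\rfloor$ items with the largest estimates.
>    - Otherwise, name the $\lceil f/2\rceil$ items with the largest estimates $a_f,a_{f-1},\dots$, in decreasing order of estimate. Delete them from $V$ and set $f=\lfloor f/2\rfloor$.
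> 3. Estimate each of $a_1,\dots,a_q$ from $T$ comparisons. Fail if some $a_j$ has estimate below $4\gamma_j$.
> 4. Estimate each item of $R$ from $T$ comparisons. Return $\lceil N/12\rceil$ items with nonpositive estimates, or fail if there are fewer.

Call the pivot *$x$-separating* if, for every $j\le q$, the top item of depth $j$ in $R$ has $\mu\ge x\gamma_j$. Lines 2 and 3 certify this property for $x=3$. Letting the margin grow with depth avoids a uniform union bound over the top items, and leads to the term $M$.

A trial *errs* if it returns a set, and either the pivot is not 3-separating or the set contains a top item.

**Lemma 2 (Performance of Trial).** *Trial makes at most $CNT$ comparisons. On a faithful pool it errs with probability at most $\eta$. Let $x$ be the item of depth $\lceil N/6\rceil$ in $[n]$ on the side being removed. If the pool is faithful and $T\ge36(M_x+\Delta_x^{-2}\log\eta^{-1})$, Trial returns a set with probability at least $1/14$.*

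> **Algorithm 2: Budgeted-Elimination$(R,q,B,\delta)$ (BE)**
>
> While $0<q<|R|$, perform the following *stage*.
>
> 1. Propose trials with $T=1,2,4,\dots$, twenty for each value, until one returns a set.
> 2. Charge each proposal $|R|T$. If the total charge over all stages now exceeds $B$, give up. Otherwise run the trial with $\eta=\delta|R|T/B$.
> 3. Reject or accept the returned set, according to the type of the trial.
>
> Finally, accept all of $R$ if $q=|R|$, and return the accepted items.

**Theorem 3 (Performance of BE).** *BE makes at most $CB$ comparisons. On a faithful pool, the probability that some trial errs is at most $\delta$. There is an absolute constant $C_1$ such that, if also $B\ge C_1\Phi_\delta$, then with probability at least $0.98$ no trial errs and BE returns $R\cap U^*$.*

Here $\Phi_\delta$ is always that of the full instance. Let $N_s$ be the pool size at the start of stage $s$. These sizes and the stage types are deterministic, and
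$$N_s/2\le N_{s+1}\le 11N_s/12.\tag{4}$$
A stage exhausts a side only when $N_s=2$. So the last stage $S$ of a completed run rejects one of two items.

#### 3.2.2 Step Two: Replay-Selection

Running BE with budgets $2^m$ and error allowances $\delta/(2m^2)$ would add a term of order $H\log\log H$. To avoid this, we turn a completed run of BE into a random classifier that respects the true order even if the run erred.

The successful trial of stage $s$ defines *filter* $s$, which inherits its type, pivot, parameters $T_s,\eta_s$, and margins $\gamma_j$. Put $J_s=\lceil\sqrt{N_s}\rceil$ and $D_s=\lceil\frac12\log_2N_s\rceil$.

On item $i$, the filter runs batches $d=1,\dots,D_s$. Batch $d$ estimates $\mu_i$ from $dT_s$ comparisons. The filter *fires*, and ends, as soon as an estimate is at most $2\gamma_1$. It ends without firing if the first estimate exceeds $2\gamma_{J_s}$ or the batches run out.

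> **Subroutine 3: Replay**
>
> Treat each item of BE's input set $R$ separately.
>
> 1. Its class is "bottom" if the lowest-indexed filter that fires on it is rejecting. Otherwise, including when none fires, its class is "top".
> 2. To compute the class, run batch $d$ of filter $s$ in round $s+d-1$. Stop early once some filter has fired and all lower-indexed filters of the other type have ended without firing.
>
> Return the set $Z$ of items classed "top".

Early stopping does not change the class. By (4), $N_s\le2^{S-s+1}$, so there are at most $S$ rounds.

**Lemma 4 (Performance of Replay).** *There is an absolute constant $C_2\ge1$ for which the following hold.*

*(i) Fix any completed run of BE, with output $U$. Replay treats the items independently and spends at most $B$ comparisons on each. If the input pool was faithful, then*
$$\mathbb P\{Z=R\cap U^*\}\ge\mathbb P\{Z=U\}.$$

*(ii) Suppose the input pool is faithful, $\delta\le10^{-6}$, and $B\ge C_1\Phi_\delta$. With probability at least $0.97$, BE returns $U=R\cap U^*$ and produces filters for which $\mathbb P\{Z=U\}\ge1-\delta$ and a replay has mean cost at most $C_2B/100$.*

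By (i), the true answer is at least as reproducible as any candidate. We may therefore replay until the true answer has probably appeared, and commit to the decisions on which all replays agree. Below, $L$ is a large absolute integer constant and $\delta_0=10^{-6}/L$.

> **Algorithm 4: Replay-Selection (RS)**
>
> Start from $(R,q)=([n],k)$. In epoch $m=1,2,\dots$, put $B=2^m$ and $\rho=\sqrt{\log(100m)/B}$. If a requirement in Lines 1–4 fails, go to the next epoch.
>
> 1. Run BE$(R,q,B,\delta_0)$ on a copy of the pool. Require that it returns a set $U$.
> 2. Pick $u\in U$ and $u'\in R\setminus U$, and compare them $B$ times. Require that $u$ wins with frequency at least $1/2+2\rho$.
> 3. Run one replay, cut off at $C_2B$ comparisons. Require that it finishes.
> 4. Run five replays. Require that all return $U$.
> 5. *(Audit.)* Let $W$ be the number of new replays needed to see $U$ eleven times. Run $LW^2$ further replays $Z_t$, and put $R'=\bigcup_t(Z_t\triangle U)$. Accept $U\setminus R'$ and reject $R\setminus(U\cup R')$.
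> 6. If the audit removed nothing, estimate every item against the pivot $u'$ from $\lceil8\rho^{-2}\log(100|R|)\rceil$ comparisons. Reject $u'$ if the $q$-th largest estimate is at least $\rho/2$. Otherwise accept $u$.
> 7. If $q=|R|$, accept all of $R$. If now $q=0$, return the accepted items.

The error probability of an audit is at most a small constant times $\mathbb E(1+|R'|)^{-2}$. Line 6 forces the pool to shrink, so these errors have a small sum over all epochs. Only the single pair in Line 2 pays for a union bound over $m$.

**Theorem 5 (Performance of RS).** *RS returns a wrong set with probability at most $0.01$. With probability at least $0.95$, it returns $U^*$ within $C\Psi_{1/100}$ comparisons.*

#### 3.2.3 Step Three: Entropy-$k$-Selection

A majority vote over copies of RS multiplies the whole cost by $\log\delta^{-1}$. This is affordable if RS typically stops well before $\Phi_\delta$ comparisons. If it does not, its running time is a good first budget for BE. We pursue both possibilities at once.

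> **Algorithm 5: Entropy-$k$-Selection$([n],k,\delta)$ (EKS)**
>
> The procedure Boost$(\delta')$ alternates comparisons between two tracks and returns the first answer.
>
> - *Track 1.* Run $\lceil\log(2/\delta')\rceil$ copies of RS in round robin. Answer when more than half have returned the same set.
> - *Track 2.* Run RS once and record only its number of comparisons $\tau$. For $d=1,2,\dots$, run BE$([n],k,2^d\tau,2^{-d-1}\delta')$ until a call returns a set.
>
> EKS runs independent copies Boost$(2^{-j}\delta)$, $j\ge1$. At tick $t=1,2,\dots$, copy $j$ makes one comparison if $j^2$ divides $t$. EKS returns the first answer.

**Theorem 6 (Performance of EKS; main result).** *Under A1 and A2, EKS returns $U^*$ with probability at least $1-\delta$. Its expected number of comparisons is*
$$O\Big(H\big(\log\delta^{-1}+\mathrm{Ent}\big)+M+g^{-2}\log\log(e^e/g)\Big).$$

**Corollary 7.**

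*(i) EKS makes $O\big(\sum_i\Delta_i^{-2}(\log(k/\delta)+\log\log(e^e/\Delta_i))\big)$ comparisons in expectation.*

*(ii) For each SST instance, some algorithm that is $\delta$-correct on all SST instances has expected cost $O(\Phi_\delta)$ on every relabeling of that instance. On the instances of Theorem 1, the optimal label-averaged cost is thus $\Theta(\Phi_\delta)$.*

*(iii) Consider unit-variance Gaussian bandits with a unique best-$k$ set, and require $\delta$-correctness on all of them. On an instance with means in $[0,1]$, the optimal label-averaged number of samples is $\Theta(\Phi_\delta)$, and a single algorithm attains $O(\Psi_\delta)$ on all such instances. The gaps here are those of the Thurstone instance whose scores are the means; they lie between $1/5$ and $1/3$ times the usual bandit gaps.*

**Remark.** i) A single algorithm cannot avoid the last term of $\Psi_\delta$ along all sequences $g\to0$, even for $n=2$ (Farrell, 1964; see also the exact-selection lower bound of Ren et al., 2020).

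ii) The conjectured factor $\log k$ is necessary for some gaps but not for all. Let $k\le n/2$. Equal gaps give $M=\Omega(H\log k)$. If instead $r_k$ and all bottom items have gap $g\le(100\log n)^{-1/2}$, and the other top items have gap $1/10$, then $\Phi_\delta=\Theta(H\log\delta^{-1})$.

iii) The improvement over Chen, Li, and Qiao (2017a) is not confined to the entropy term. For $4\le\ell\le m$, take $\lceil\exp(4^{m-\ell})\rceil$ bottom items of gap $2^{-\ell}$. Take $k=n/2$ top items of gap $2^{-m}$. For fixed $\delta$, we have $\Psi_\delta=O(k4^m)$. Their term $\widetilde H^{\mathsf{large}}$ is $\Omega(mk4^m)$, larger by a factor of order $\log\log n$. The bound (1) is larger by a factor of order $\log n$.

## 4 Conclusion

Exact $k$-selection under SST is governed by a confidence term, the gap entropy, and the cross-boundary term $M$. One algorithm attains their sum, apart from the adaptation cost of a single pair. This is optimal on each bounded Thurstone instance, although particular SST instances with the same gaps may be easier. The constants are large, and we make no claim about empirical performance.

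# Supplementary Material

## A Proofs

We use Gibbs' inequality in the form
$$H\,\mathrm{Ent}\le\sum_\ell H_\ell\log(1/\pi_\ell)\quad\text{whenever }\pi_\ell>0\text{ and }\sum_\ell\pi_\ell\le1.\tag{5}$$
By Hoeffding's inequality, an estimate from at least $dT/\beta^2$ comparisons deviates by $\beta\gamma_j$ or more in a given direction with probability at most
$$\big(\eta/(2j)\big)^{2d}.\tag{6}$$

### A.1 Proof of Theorem 1

Two Gaussian samples simulate one comparison, so it suffices to treat direct sampling. Let $X_i$ be the number of samples of item $i$. Probabilities include the random labeling. We may assume $\sum_i\mathbb EX_i<\infty$.

On $[0,1]$, the winning probability as a function of the score difference $x$ has derivative $e^{-x^2/4}/\sqrt{4\pi}\in[1/5,1/3]$. Hence $\theta_i$ is within $5\Delta_i$ of both $\theta_{r_k}$ and $\theta_{r_{k+1}}$, and
$$|\theta_a-\theta_b|\le10(\Delta_a\vee\Delta_b)\quad\text{for all }a,b.\tag{7}$$

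**Step 1: single items.** Move $\theta_i$ by $10\Delta_i$ toward the other side, so that it passes strictly beyond the opposite boundary item. Let $\mathcal E$ be the event that the algorithm stops and puts $i$ on its original side. Its probability is at least $1-\delta$ before the move and at most $\delta$ after it. If the move creates a boundary tie, the latter bound follows by perturbing the scores, because finite-horizon probabilities are continuous in them.

The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) says that $\mathbb EX_i$ times the divergence of one sample is at least the binary divergence between these two probabilities. Applying it at finite horizons and passing to the limit gives $50\Delta_i^2\,\mathbb EX_i\ge\mathrm{kl}(1-\delta,\delta)$. Thus
$$\mathbb EX_i\ge c\Delta_i^{-2}\log\delta^{-1}.\tag{8}$$

Put $c_0=4\cdot10^{-6}$. By Pinsker's inequality, the move changes the law of the first $\lfloor c_0\Delta_i^{-2}\rfloor$ samples of $i$ by at most $0.01$ in total variation. The event $\mathcal E\cap\{X_i\le c_0\Delta_i^{-2}\}$ uses no later sample of $i$. Therefore
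$$\mathbb P\{X_i\le c_0\Delta_i^{-2}\}\le2\delta+0.01\le0.03.\tag{9}$$

**Step 2: a masking lemma.** The *record* of an item consists of its sample count and its membership in the output. For a set $\mathcal W$ of records, write $i\in\mathcal W$ when the record of $i$ belongs to it.

**Lemma 8.** *Suppose all records in $\mathcal W$ have count at most an integer $T$, and $\mathbb P\{b\in\mathcal W\}\ge0.95$. Let $K$ be a set of other items with scores within $\sigma$ of $\theta_b$. If $\alpha\le e^{-3-2T\sigma^2}$ and $\alpha|K|\ge100$, then*
$$\mathbb P\{a\in\mathcal W\text{ for some }a\in K\}\ge\tfrac12,\qquad\sum_{a\in K}\mathbb P\{a\in\mathcal W\}\ge\tfrac12\alpha|K|.$$

*Proof.* Draw all samples in advance, and call the first $T$ samples of an item its *head*. Call $b$ *masked* if its head satisfies $|\sum_t(x_t-\theta_b)|\le3\sqrt T$. This has probability at least $0.99$. Let $Q$ be the law of the head given this event.

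On that event, the density ratio of the head of $a\in K$ to the head of $b$ is at least
$$\exp(-3\sigma\sqrt T-T\sigma^2/2)\ge\exp(-2-2T\sigma^2).$$
So the law of the head of $a$ dominates $\alpha Q$. We can therefore *mask* each $a\in K$ independently with probability $\alpha$, drawing its head from $Q$ if it is masked and from the residual law otherwise.

Condition on all the masks, and write $\mathbb P'$ for the conditional law. Suppose $a$ and $b$ are both masked. Exchanging their labels and also their heads preserves $\mathbb P'$. It leaves the algorithm's view unchanged until one of the two counts exceeds $T$. Hence
$$\begin{aligned}\mathbb P'\{b\in\mathcal W\}&\le\mathbb P'\{b\in\mathcal W,\ X_a\le T\}+\mathbb P'\{a\text{ exceeds }T\text{ first}\}\\&=\mathbb P'\{a\in\mathcal W,\ X_b\le T\}+\mathbb P'\{b\text{ exceeds }T\text{ first}\}\\&\le\mathbb P'\{a\in\mathcal W\}+1-\mathbb P'\{b\in\mathcal W\}.\end{aligned}$$
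Every masked $a\in K$ thus has $\mathbb P'\{a\in\mathcal W\}\ge\psi$, where
$$\psi=\mathbf 1\{b\text{ masked}\}\,(2\mathbb P'\{b\in\mathcal W\}-1)_+\in[0,1],\qquad\mathbb E\psi\ge0.89.$$
Let $Y$ count the masked items of $K$. The first probability in the lemma is at least $0.89-\mathbb P\{Y=0\}\ge0.89-e^{-100}$. The sum is at least
$$\mathbb E[Y\psi]\ge0.89\,\alpha|K|-\sqrt{\operatorname{Var}Y}\ge0.79\,\alpha|K|.\qquad\square$$

**Step 3: the term $M$.** Fix $b$ and $j$. Take $K=\{o(b,1),\dots,o(b,j)\}$ and $T=\lfloor100\,\mathbb EX_b\rfloor$. By (7), we may take $\sigma=10(\Delta_b\vee\Delta_{o(b,j)})$.

Let $\mathcal W$ consist of the records with count at most $T$ and with the membership that is correct for $b$. Markov's inequality gives $\mathbb P\{b\in\mathcal W\}\ge0.98$. If an item of $K$ has such a record, the output is wrong. Lemma 8 therefore forces $je^{-3-2T\sigma^2}<100$, so
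$$\frac{\log(2j)}{(\Delta_b\vee\Delta_{o(b,j)})^2}\le C\big(\Delta_b^{-2}+\mathbb EX_b\big).$$
With (8), this gives $\mathbb EX_b\ge cM_b$.

**Step 4: the entropy.** For each nonempty level, let $y_\ell=1\vee\min_b\Delta_b^2\,\mathbb EX_b$, where the minimum is over that level. Fix $y\ge1$, and suppose $h$ levels have $y_\ell\le y$. Choose a minimizer from each. Let $K$ contain the $\lfloor h/2\rfloor$ chosen items with the smallest gaps.

For each other chosen item $b$, let $\mathcal W_b$ be the set of records with count in $(c_0\Delta_b^{-2},\,100y\Delta_b^{-2}]$. By (9) and Markov's inequality, $\mathbb P\{b\in\mathcal W_b\}\ge0.96$.

Put $\alpha=\exp(-3-2\cdot10^4y)$. Either $\alpha|K|<100$, or Lemma 8 applies to every such $b$ with $T=\lfloor100y\Delta_b^{-2}\rfloor$ and $\sigma=10\Delta_b$. The chosen items lie in different levels, so each count belongs to at most $C(1+\log y)$ of the windows. In the second case,
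$$\frac h2\cdot\frac{\alpha|K|}2\le\sum_b\sum_{a\in K}\mathbb P\{a\in\mathcal W_b\}\le C(1+\log y)|K|.$$
In both cases $h\le e^{C'y}$ for an absolute constant $C'$.

The $h$-th smallest $y_\ell$ is therefore at least $(\log h)/C'$, which gives $\sum_\ell e^{-(2C'+1)y_\ell}\le e^{-1}\sum_hh^{-2}<1$. By (5) and (8),
$$H\,\mathrm{Ent}\le C\sum_\ell H_\ell y_\ell\le C\Big(H+\sum_i\mathbb EX_i\Big)\le C\sum_i\mathbb EX_i.$$
Together with (8) and Step 3, this proves the theorem. $\square$

### A.2 Proof of Lemma 2

By symmetry, we consider a rejecting trial.

**Proof of the sample complexity.** Line 2 maintains $|V|\ge f$, so it is well defined. Suppose round $h$ is preceded by $h_1$ halving rounds and $h_2$ naming rounds. Then $|V|\le N2^{-h_1}$. If $h_2\ge1$, the last naming round also shows $|V|<4q2^{-(h_2-1)}\le4N2^{-h_2}$. Hence $|V|\le4N2^{-h/2}$. Line 2 costs at most $CNT\sum_h(h+1)2^{-h/4}\le CNT$, and Lines 3 and 4 cost at most $2NT$.

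**Proof of the correctness.** Suppose $\mu_{a_j}\ge3\gamma_j$ for all $j$. Then $a_j,\dots,a_q$ are $q-j+1$ items with $\mu\ge3\gamma_j$, so the pivot is 3-separating by (2). A pivot that is not 3-separating thus passes Line 3 with probability at most $\eta^2/4$, by (6). For a 3-separating pivot, some top item has a nonpositive estimate in Line 4 with probability at most $\sum_j(\eta/(2j))^2\le\eta$.

**Proof of the success probability.** Let $b=N-q\ge N/2$. With probability at least $1/6$, the pivot is a bottom item whose depth in $R$ lies between $\lceil b/3\rceil$ and $\lceil2b/3\rceil$. Fix such a pivot.

Depth in $[n]$ is at least depth in $R$. So $\Delta_v\ge\Delta_x$, and by (3) the top item of depth $j$ in $R$ has $\mu\ge\Delta_x\vee\Delta_{o(x,j)}$. By the assumption on $T$, the pivot is 6-separating.

Put $\zeta_0=6$ and $\zeta_{h+1}=\zeta_h-3\beta_h$, so that $\zeta_h\ge5$ for all $h$. We show that Line 2 maintains the following invariant with high probability:

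> At the start of round $h$, for every $j\le f$, at least $f-j+1$ items of $V$ have $\mu\ge\zeta_h\gamma_j$.

*Halving round.* Let $e_j$ be the $(f-j+1)$-th best item of $V$. By (6) and Markov's inequality, both of the following hold except with probability $10(\eta/2)^{2h+2}$:

- no $e_j$ is underestimated by more than $\beta_h\gamma_j$;
- at most $|V|/8$ items are overestimated by more than $\beta_h\gamma_1$.

Fix $j$. If $e_j,\dots,e_f$ are all kept, the invariant persists for $j$. Otherwise every kept item has estimate at least $(\zeta_h-\beta_h)\gamma_j$. At least $\lfloor|V|/2\rfloor-|V|/8\ge|V|/4\ge f$ kept items then have $\mu\ge(\zeta_h-2\beta_h)\gamma_j$, and again the invariant persists.

*Naming round.* Here $|V|<4f$. All estimates are accurate to within $\beta_h\gamma_f$, except with probability $8f(\eta/(2f))^{2h+2}\le8(\eta/2)^{2h+2}$. A newly named $a_j$ has $j>f/2$, so $\gamma_f\le\sqrt2\gamma_j$. It has the $(f-j+1)$-th largest estimate, and therefore
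$$\mu_{a_j}\ge\zeta_h\gamma_j-2\beta_h\gamma_f\ge\zeta_{h+1}\gamma_j\ge5\gamma_j.$$
Deleting $\lceil f/2\rceil$ items and decreasing $f$ by the same number preserves the invariant.

Summing over $h$, all the $a_j$ satisfy $\mu_{a_j}\ge5\gamma_j$ except with probability $3\eta^2$. Line 3 then fails with probability at most $\eta^2$.

Finally, more than $b/3\ge N/6$ items rank at or below $v$. In Line 4 each of them independently has a nonpositive estimate with probability at least $1/2$. With probability at least $1/2$, at least half of them do. The overall success probability is at least $(1-4\eta^2)/12\ge1/14$. $\square$

### A.3 Proof of Theorem 3

**Proof of the correctness.** The charges of the executed trials sum to at most $B$, so their values of $\eta$ sum to at most $\delta$. Lemma 2 gives the bound $CB$ on comparisons. The pool stays faithful until a trial errs, so summing conditional error probabilities bounds the probability of a first error by $\delta$. A run that completes without error returns $R\cap U^*$.

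**Proof that the budget suffices.** Let $x_s$ be the item of Lemma 2 for stage $s$. Put $w_s=N_s\Delta_{x_s}^{-2}$ and
$$T_s^*=36\Big(M_{x_s}+\Delta_{x_s}^{-2}\big[\log\delta^{-1}+\log(e+B/w_s)\big]\Big).$$
If $T\ge T_s^*$, then $\eta\ge\delta w_s/B$, and the condition on $T$ in Lemma 2 holds. On a faithful pool, twenty such trials all fail with probability at most $(13/14)^{20}<1/4$.

Let $X$ be the total charge of the proposals made while no trial has yet erred, including a proposal at which BE gives up. Beyond $T_s^*$, each doubling of $T$ is reached with conditional probability at most $1/4$. Writing $\varphi(w)=w\log(e+B/w)$, we obtain
$$\mathbb EX\le C\sum_sN_sT_s^*\le C\sum_s\big(N_sM_{x_s}+w_s\log\delta^{-1}+\varphi(w_s)\big).\tag{10}$$

*The first two terms.* Both $M_i$ and $\Delta_i^{-2}$ are nonincreasing in depth on each side. At least $N_s/12$ depths lie in $(N_s/12,\lceil N_s/6\rceil]$. A depth $p$ lies in this interval only if $2p\le N_s<12p$, which by (4) happens for $O(1)$ stages. Hence
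$$\sum_sN_sM_{x_s}\le CM,\qquad\sum_sw_s\le CH.$$

*The last term.* Suppose $x_s$ is in level $\ell$. At least $N_s/6$ items have gap at most $\Delta_{x_s}$, so $N_s\le6\sum_{\ell'\ge\ell}4^{-\ell'}H_{\ell'}$. Number the stages with $x_s$ in level $\ell$ by $u=0,1,\dots$. By (4), the $u$-th satisfies
$$w_s\le24\,(11/12)^u\sum_{\ell'\ge\ell}4^{\ell-\ell'}H_{\ell'}.$$
The function $\varphi$ is increasing and subadditive. For $0<a\le1$, it satisfies $\varphi(aw)\le a(1+\log a^{-1})\varphi(w)\le2\sqrt a\,\varphi(w)$. Summing the resulting geometric series in $u$ and $\ell'-\ell$ gives
$$\sum_s\varphi(w_s)\le C\sum_{\ell'}\varphi(H_{\ell'})\le C\big(H\,\mathrm{Ent}+\varphi(H)\big).$$

Since $H\le\Phi_\delta$, (10) yields $\mathbb EX\le C\Phi_\delta\log(e+B/\Phi_\delta)$. This is at most $B/100$ when $B\ge C_1\Phi_\delta$ and $C_1$ is large. Giving up without an error requires $X>B$, which then has probability at most $0.01$. $\square$

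### A.4 Proof of Lemma 4

**Proof of (i).** Independence holds by construction. Each item costs at most $\sum_sD_s^2T_s\le\sum_sN_sT_s\le B$.

Imagine that all batches are drawn. A filter fires exactly when its first estimate is at most $2\gamma_{J_s}$ and some estimate is at most $2\gamma_1$. This event is decreasing in the estimates.

For $i\succ j$, use (2) to couple the two items so that $i$ wins each comparison that $j$ wins. A rejecting filter that fires on $i$ then fires on $j$, and an accepting filter that fires on $j$ fires on $i$. So if $i$ is classed "bottom", so is $j$. Thus $z_i:=\mathbb P\{i\in Z\}$ satisfies $z_i\ge z_j$.

For a faithful pool, $U$ and $R\cap U^*$ both have size $q$. Pair each top item $a\in R\setminus U$ with a distinct bottom item $b\in U$. Since $z_a(1-z_b)\ge z_b(1-z_a)$, independence gives the claim.

**Proof of (ii).** We first find a good event for the run of BE, and then analyze a replay on that event.

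*The good event.* Call an item *lucky* if, in Line 4 of some trial, its estimate is nonpositive although $\mu_i>\gamma_1$. Given the past, this happens in a given trial independently across items, each with probability at most $\eta$.

Let $Y_i$ equal $1$ once $i$ is lucky. Before that, let it equal the unspent allowance $\delta-\sum\eta$, where the sum is over the trials so far. For a fixed set $I$, the product $\prod_{i\in I}Y_i$ is a nonnegative supermartingale. So all items of $I$ are lucky with probability at most $\delta^{|I|}$.

Except with probability $2\sum_{j\ge1}2^j\delta^{j/2}<0.01$, the following therefore holds:

> $(*)$ On each side of $R$ and for every $j$, at least $\lceil j/2\rceil$ of the items of depth at most $j$ are not lucky.

By Theorem 3, with probability at least $0.97$, $(*)$ holds and BE completes without error. Fix such a run.

*Coverage.* A filter is *friendly* to $i$ if it is rejecting and $i$ is a bottom item, or it is accepting and $i$ is a top item. Otherwise it is *hostile* to $i$. A friendly filter *covers* $i$ if $\mu_i\le\gamma_1$. Let $s(i)$ be the first filter that covers $i$, or $\infty$ if there is none.

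By (2), the items with $s(i)\ge s$ form an initial segment in depth on each side. Those that are not lucky are still in the pool after stage $s-1$. So $(*)$ has two consequences.

(a) For $s\le S$, at most $2N_s$ items have $s(i)\ge s$. Every bottom item has $s(i)\le S$, because no bottom item remains after stage $S$.

(b) Suppose $i$ has depth $j$ in $R$, and filter $s<s(i)$ is hostile to it. Then the depth of $i$ would be at least $\lceil j/2\rceil$ in the pool of stage $s$: that many items of its side, no deeper than $i$, are still present. The pivot is 3-separating, so (2) gives $\mu_i\ge3\gamma_{\lceil j/2\rceil}$ for this filter.

*Single filters.* By (6), a filter $s$ that covers $i$ fails to fire with probability at most
$$(\eta_s/(2J_s))^2+(\eta_s/2)^{2D_s}\le2\eta_s^2/N_s.$$
For $t>s$, it has not fired before round $t$ with probability at most $2\eta_s^2/N_s+4^{-(t-s)}$.

In the situation of (b), put $j'=\lceil j/2\rceil$. Say that the filter *misbehaves* on $i$ if it fires, or if $j'\ge J_s$ and it continues past its first batch. By (6), this has probability at most
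$$\sum_{d\ge1}(\eta_s/(2j'))^{2d}+(\eta_s/(2j'))^2\le\frac{3\eta_s^2}{4j'^2}.$$
Summed over the items, this is at most $3\eta_s^2$.

*Accuracy.* Item $i$ is misclassified only if filter $s(i)$ exists and fails to fire, or a hostile filter $s<s(i)$ fires. By (a),
$$\mathbb P\{Z\ne U\}\le\sum_s(4\eta_s^2+3\eta_s^2)\le7\delta^2\le\delta.$$

*Cost.* Item $i$ takes part in round $t$ only in one of three cases:

- $s(i)\ge t$;
- $s(i)<t$, and filter $s(i)$ has not yet fired;
- some hostile filter $s<s(i)<t$ has fired or has not yet ended.

In the third case, either that filter misbehaves, or $i$ has depth less than $2J_s$ and $t-s<D_s$. The expected number of items in round $t$ is therefore at most
$$2N_t+\sum_{s<t}\Big(2N_s4^{-(t-s)}+7\eta_s^2+2J_s\mathbf 1\{t-s<D_s\}\Big).$$
By (4), $N_s\le2^{t-s}N_t$, so the first summands total $O(N_t)$. If $t-s<D_s$, then $t-s<\frac12\log_2N_s$, and so $\sqrt{N_s}\le N_t$. The numbers $\sqrt{N_s}$ decrease geometrically, so the last summands also total $O(N_t)$. The whole expression is at most $CN_t$.

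Round $t$ costs at most $\sum_{s\le t}(t-s+1)T_s$ per item. By (4), the mean cost of a replay is at most
$$C\sum_sT_s\sum_{t\ge s}(t-s+1)N_t\le C\sum_sT_sN_s\le CB.$$
Choose the integer $C_2$ to be at least $100$ times this last constant. $\square$

### A.5 Proof of Theorem 5

**The audit.** Condition on the history through Line 1 of an epoch, and let $\lambda=\mathbb P\{Z=U\}$. If $\lambda=0$, the audit is almost surely not reached, so suppose $\lambda>0$.

The variable $W$ is a sum of eleven independent geometric variables of mean $1/\lambda$. Hence $\mathbb EW^4\le C\lambda^{-4}$ and $\mathbb P\{\lambda W\le x\}\le x^{11}$. Integrating the second bound gives $\mathbb EW^{-10}\le11\lambda^{10}$.

The size $|Z\triangle U|$ is a sum of independent Bernoulli variables. If its mean is $y$, then $\lambda\le e^{-y}$, and its second moment is at most $y+y^2\le2e^y\le2/\lambda$. By the Cauchy–Schwarz inequality, $\mathbb E|R'|^2\le L^2\,\mathbb EW^4\cdot2/\lambda$. Thus
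$$\mathbb E(1+|R'|)^2\le CL^2\lambda^{-5}.\tag{11}$$

An audit *misses* if the pool is faithful and none of its $LW^2$ replays equals $R\cap U^*$. By Lemma 4(i) and the bound $e^{-x}\le120x^{-5}$,
$$\mathbb P\{\text{miss}\}\le\mathbb Ee^{-\lambda LW^2}\le1320L^{-5}\lambda^5\le CL^{-3}\,\mathbb E(1+|R'|)^{-2}.\tag{12}$$
The last step uses (11) and Jensen's inequality. The constants in (11) and (12) do not depend on $L$. Both bounds hold conditionally on the history up to the start of the audit, since the audit uses fresh replays.

**Proof of the correctness.** There are three kinds of bad event.

*An audit misses.* Along any execution, the values $|R'|$ are nonincreasing. Each value occurs at most twice, because a repetition triggers Line 6, which shrinks the pool. So the sum of $(1+|R'|)^{-2}$ over all audits is less than $4$. Summing (12) over the epochs shows that some audit misses with probability at most $4CL^{-3}$. Fix $L$ so that this is at most $0.005$. From now on, constants may depend on $L$.

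*Line 2 passes although $p_{u,u'}<1/2+\rho$.* By Hoeffding's inequality, the total probability is at most $\sum_m(100m)^{-2}<0.001$.

*An estimate in Line 6 is off by $\rho/2$ or more.* This line runs at most once for each pool size $N$. The total probability is at most $\sum_N2N(100N)^{-4}<0.001$.

Suppose that no bad event occurs. We show by induction that every decision is correct, so that the pool stays faithful. An audit that does not miss has $U\triangle(R\cap U^*)\subseteq R'$, so its decisions are correct.

In Line 6, let $\mu^*$ be the value of $\mu$ for the worst top item of $R$. By (2), it is the $q$-th largest value, so the $q$-th largest estimate differs from it by less than $\rho/2$. If that estimate is at least $\rho/2$, then $\mu^*>0=\mu_{u'}$, and $u'$ is a bottom item. Otherwise $\mu^*<\rho\le\mu_u$, and $u$ is a top item.

**Proof of the sample complexity.** We first show that epoch $m$ has expected cost $O(2^m)$ given any history. Lines 1–3 cost $O(B)$.

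Let $\kappa$ be the mean cost of a replay. This cost is a sum of independent terms in $[0,B]$. Using $e^{-x}\le1-x/2$ on $[0,1]$, Line 3 passes with probability at most
$$e\cdot\mathbb E\,e^{-\mathrm{cost}/(C_2B)}\le e^{1-\kappa/(2C_2B)}\le2C_2B/\kappa.$$
Once it passes, the expected number of further replays is $5+\lambda^5(\mathbb EW+L\,\mathbb EW^2)=O(1)$. By Wald's identity, Lines 4 and 5 contribute $O(B)$ in expectation.

Since $\rho^{-2}\le B$, Line 6 costs at most $CB(1+|R'|)^2$. The audit is reached with probability at most $\lambda^5$. By (11), Line 6 also contributes $O(B)$.

Now let $m_0$ be the least integer with $2^{m_0}\ge C_3\Psi_{1/100}$. If the constant $C_3$ is large, every epoch $m\ge m_0$ has $B\ge C_1\Phi_{\delta_0}$ and $3\rho\le g$. The second inequality is the only use of the term $g^{-2}\log\log(e^e/g)$.

Suppose such an epoch starts with a faithful pool. The event of Lemma 4(ii) has probability at least $0.97$. On that event:

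- Line 2 fails with probability at most $10^{-4}$, by (3);
- Line 3 fails with probability at most $0.01$;
- the next $16+121L$ replays all equal $U$, except with probability at most $137L\delta_0<0.001$.

If none of these failures occurs, then $W=11$, $R'=\emptyset$, and RS stops. So the epoch stops RS with probability at least $0.95$.

Hence RS returns $U^*$ by epoch $m_0+1$ with probability at least $1-0.01-0.05^2$. The expected cost through that epoch is $O(\Psi_{1/100})$. Markov's inequality completes the proof. $\square$

### A.6 Proof of Theorem 6

We first analyze Boost$(\delta)$. Put $b=\lceil\log(2/\delta)\rceil$.

**Proof of the correctness.** By Theorem 5, Track 1 gives a wrong answer with probability at most $2^b(0.01)^{b/2}=5^{-b}\le\delta/2$. By Theorem 3, Track 2 does so with probability at most $\sum_{d\ge1}2^{-d-1}\delta=\delta/2$. Summing over its copies of Boost, EKS gives a wrong answer with probability at most $\sum_j2^{-j}\delta=\delta$. It stops almost surely by the bound below.

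**Proof of the sample complexity.** We claim that Boost$(\delta)$ stops within $C\Psi_\delta$ comparisons with probability at least $1/6$.

Let $\tau$ be the cost of RS, and let $z$ be the least integer with $\mathbb P\{\tau\le z\}\ge3/4$. It exists by Theorem 5, and $\mathbb P\{\tau\ge z\}\ge1/4$.

*Case 1: $z\le\Phi_\delta/b$.* Each copy in Track 1 returns $U^*$ within $z$ comparisons with probability at least $0.74$. By Markov's inequality, more than half do so with probability at least $0.48$. The track then answers within $bz\le\Phi_\delta$ comparisons.

*Case 2: $z>\Phi_\delta/b$.* With probability at least $1/4-0.05=1/5$, Track 2 observes $z\le\tau\le C\Psi_{1/100}$. On this event, let $d\ge1$ be least with $2^d\tau\ge C_4\Phi_\delta$, where $C_4\ge1$ is a constant. Then $2^{d+1}\le4C_4b$. Since $b\le1/\delta$,
$$\Phi_{2^{-d-1}\delta}=\Phi_\delta+H\log2^{d+1}\le\big(2+\log(4C_4)\big)\Phi_\delta.$$
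Choose $C_4$ with $C_4\ge C_1(2+\log(4C_4))$. By Theorem 3, call $d$, if reached, returns with probability at least $0.98$. The track's cost through that call is $O(2^d\tau)=O(\Phi_\delta+\tau)=O(\Psi_\delta)$. Since $0.98/5>1/6$, the claim follows.

We have $\Psi_{2^{-j}\delta}\le(j+1)\Psi_\delta$. So the copies in EKS independently have probability at least $1/6$ of stopping by tick $Cj^3\Psi_\delta$, where $j$ is the index of the copy. The first $t$ ticks use at most $\sum_jt/j^2\le2t$ comparisons. The expected cost of EKS is therefore at most
$$C\Psi_\delta\sum_{j\ge1}j^3(5/6)^{j-1}=O(\Psi_\delta).\qquad\square$$

### A.7 Proof of Corollary 7

**(i)** A bottom item has $M_i\le\Delta_i^{-2}\log(2k)$. For a top item, use $\log(2j)\le\log(2k)+j/k$ and $j\Delta_{o(i,j)}^{-2}\le H$. These give $M_i\le\Delta_i^{-2}\log(2k)+H/k$. Hence $M\le H\log(2k)+H$.

Taking $\pi_\ell=1/(2\ell^2)$ in (5) gives $H\,\mathrm{Ent}\le C\sum_i\Delta_i^{-2}\log\log(e^e/\Delta_i)$. Now apply Theorem 6.

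**(ii)** Build the number $\Phi_\delta$ of the target instance into the algorithm. For $d=1,2,\dots$, run BE with budget $C_1(d+2)\Phi_\delta$ and error allowance $2^{-d-1}\delta$. Alternate these comparisons with those of EKS$([n],k,\delta/2)$, and return the first answer.

This algorithm is $\delta$-correct on all SST instances. On the target, $\Phi_{2^{-d-1}\delta}\le(d+2)\Phi_\delta$, so each call of BE returns with probability at least $0.98$. The expected cost is at most $C\Phi_\delta\sum_d(d+2)(0.02)^{d-1}=O(\Phi_\delta)$. Theorem 1 gives the matching lower bound.

**(iii)** Sampling two arms and reporting the larger sample simulates a Thurstone comparison. Part (ii) and Theorem 6 give the upper bounds. The direct-sampling statement of Theorem 1 gives the lower bound. $\square$
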